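# SHARP ORDER AND STEP SIZE CONDITIONS FOR A PARALLEL FORWARD-BACKWARD ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel algorithm of Puangpee and Suantai solves systems of inclusions and fixed point problems in certain $q$-uniformly smooth spaces, when the forward operators are inverse strongly accretive of order $q$. We show that in $\ell_q$, $1<q<2$, this order cannot be raised to any $r>q$, and in particular not to the classical order 2. Two bounded linear operators make the iterates grow exponentially for steps bounded away from zero, however small. We then determine which polynomially vanishing steps restore convergence. Put $\rho=2+q/(r-q)$, and take steps of order $n^{-a}$ and anchor weights of order $n^{-b}$, where $a\ge0$, $0<b\le1$ and $b\ne\rho a$. The algorithm solves every consistent problem in $\ell_q$ with everywhere defined forward operators of order $r$ if and only if $2a<b<\rho a$. Sufficiency also holds in $L_q$, and rests on a Lipschitz estimate for the forward step with optimal exponent. Finally, for order 2 in the plane $\ell_p^2$, $p>2$, the known step bound $2\alpha/(p-1)$ cannot be enlarged.

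**Key Words and Phrases**: Inverse strongly accretive operator, parallel algorithm, forward-backward splitting, step size, counterexample.

**2020 Mathematics Subject Classification**: 47H06, 47H09, 47J25.

## 1. Introduction

Consider a smooth real Banach space $X$ and a closed convex set $C\subset X$. We are given operators $A_k:C\to X$, $m$-accretive operators $B_k$ with $D(B_k)\subset C$, and nonexpansive mappings $S_i:C\to C$. The problem is to find a point of
$$\Omega:=\Big(\bigcap_{i=1}^M F(S_i)\Big)\cap\Big(\bigcap_{k=1}^N(A_k+B_k)^{-1}0\Big),$$
which we always assume to be nonempty.

The basic tool for one inclusion is the forward-backward iteration [11]
$$x_{n+1}=J^B_\lambda(x_n-\lambda Ax_n),\qquad J^B_\lambda=(I+\lambda B)^{-1}.$$
It is usually assumed that $A$ is *$\alpha$-inverse strongly accretive* ($\alpha$-isa) *of order $r$*, that is,
$$\langle Ax-Ay,j_r(x-y)\rangle\ge\alpha\|Ax-Ay\|^r,\tag{1.1}$$
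where $j_r$ is the generalized duality mapping. Up to the value of $\alpha$, this condition weakens as $r$ increases. The classical case is $r=2$, in which $I-A$ is a strict pseudo-contraction of Browder–Petryshyn type [4]. Aoyama, Iiduka and Takahashi [2] treated order 2 in 2-uniformly smooth spaces. López et al. [12], and later Suantai et al. [16], covered $q$-uniformly smooth spaces by assuming order $q$.

In 2021, Puangpee and Suantai [13] proposed the following method for the whole system. Given $x_1\in C$ and $u_n\to u$ in $X$, let
$$\begin{cases}
y_{k,n}=J^{B_k}_{\lambda_n}\big(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_nA_kx_n\big), & k_n\in\arg\max_k\|y_{k,n}-x_n\|,\\
z_{i,n}=(1-\gamma_{i,n})S_ix_n+\gamma_{i,n}y_{k_n,n}, & i_n\in\arg\max_i\|z_{i,n}-x_n\|,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)z_{i_n,n}.
\end{cases}\tag{1.2}$$
Related selection rules appear in [1, 7]. Throughout, ties are broken arbitrarily, $\lambda_n>0$, $\sigma_n\in(0,1)$, and
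$$\eta\le\beta_n,\gamma_{i,n}\le1-\eta\quad\text{for some }\eta>0.\tag{1.3}$$

Theorem 3.4 of [13] concerns a uniformly convex, $q$-uniformly smooth space with smoothness coefficient $\kappa_q$ and weakly sequentially continuous $j_q$. The model example is $\ell_q$, $1<q\le2$. The theorem gives strong convergence to a point of $\Omega$ when the $A_k$ are $\alpha$-isa of order $q$, the increments of $\lambda_n$ and $\gamma_{i,n}$ tend to zero, and
$$\sigma_n\to0,\qquad\sum\sigma_n=\infty,\qquad\inf\lambda_n>0,\qquad\frac{\lambda_n}{1-\sigma_n}\le f<\Big(\frac{\alpha q}{\kappa_q}\Big)^{1/(q-1)}.\tag{1.4}$$

We ask whether the order must match the smoothness of the space, or whether a smaller $f$ would compensate for a larger order. Put
$$\rho:=2+\frac{q}{r-q}\qquad(r>q).$$
Our results are as follows.

* In $\ell_q$, $1<q<2$, no choice of $f$ works for any $r>q$ (Theorem 3.4).
* For everywhere defined $A_k$ of order $r>q$, the algorithm converges in $\ell_q$ and $L_q$, $1<q\le2$, if $\sum\sigma_n=\infty$, $\lambda_n^\rho=o(\sigma_n)$ and $\sigma_n=o(\lambda_n^2)$ (Theorem 3.6).
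* Both exponents $\rho$ and 2 are optimal in $\ell_q$, $1<q<2$ (Corollary 4.2).
* For $q=r=2$, the upper bound in (1.4) cannot be enlarged in $\ell_p^2$, $p>2$ (Theorem 3.8).

The closest earlier estimate is the forward step inequality of [12]. Its proof, applied to order $r$, gives $\operatorname{Lip}(I-\lambda A)\le1+O(\lambda^{q(r-1)/(r-q)})$. For everywhere defined $A$, Theorem 3.5 raises this exponent to the optimal value $\rho$. The improvement matters: for $r=2$ and $q\le4/3$, the earlier exponent is at most 2, so it leaves no admissible parameters.

Several ideas are borrowed. Coupling vanishing steps with an anchor goes back at least to Bruck [6]. For one Lipschitz accretive operator, Chidume and Zegeye [8] use $\lambda_n^2=o(\sigma_n)$, a range which Theorem 3.7 excludes for (1.2). Forward steps in non-Euclidean norms are estimated through derivatives in [9]. That switching can destabilize stable linear systems is classical [10]. Our construction produces such an instability under (1.1), at all small step sizes, and with the switching dictated by (1.2).

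## 2. Preliminaries

For $r>1$, the functional $j_r(x)$ is determined by $\langle x,j_r(x)\rangle=\|x\|^r$ and $\|j_r(x)\|=\|x\|^{r-1}$. Thus $j_r(x)=\|x\|^{r-q}j_q(x)$ for $x\neq0$.

An operator $B$ is *accretive* if $\langle v-w,j_2(x-y)\rangle\ge0$ whenever $v\in Bx$ and $w\in By$. It is *$m$-accretive* if, in addition, $I+\lambda B$ is onto for all $\lambda>0$. An operator satisfying (1.1) is $\alpha^{-1/(r-1)}$-Lipschitz, and $tA$ is $\alpha t^{1-r}$-isa of order $r$ for $t>0$.

A space is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$. It is *2-uniformly convex* if its modulus of convexity is at least a positive multiple of $t^2$. For $1<q\le2$, the spaces $\ell_q$ and $L_q$ have both properties.

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants.

**Lemma 2.1.** ([17]) *(a) If $X$ is $q$-uniformly smooth, there are $\kappa_q,H>0$ such that*
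$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+\kappa_q\|y\|^q,\qquad\|j_q(x)-j_q(y)\|\le H\|x-y\|^{q-1}.$$
*In $\ell_p$, $p\ge2$, one can take $\kappa_2=p-1$.*

*(b) If $X$ is smooth and 2-uniformly convex, there is $c>0$ such that, for $t\in[0,1]$,*
$$\|x+y\|^2\ge\|x\|^2+2\langle y,j_2(x)\rangle+c\|y\|^2,$$
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-ct(1-t)\|x-y\|^2.$$

**Lemma 2.2.** *Let $Y$ be a separable reflexive space and let $T:Y\to Y$ be Lipschitz. If $\|DT(z)\|\le L$ at every point of Gâteaux differentiability, then $T$ is $L$-Lipschitz.*

*Proof.* By the Aronszajn–Christensen–Mankiewicz theorem [3, Chapter 6], $T$ is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure. Fix such a measure and $h\in Y$. By Fubini's theorem, for almost every $z$, the mapping $T$ is differentiable at $z+th$ for almost every $t\in[0,1]$. Integration gives $\|T(z+h)-Tz\|\le L\|h\|$ for these $z$, and they are dense. □

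**Lemma 2.3.** *Let $X$ be uniformly smooth, let $T:X\to X$ be nonexpansive with $F(T)\ne\emptyset$, and let $u\in X$. There is a sunny nonexpansive retraction $Q$ of $X$ onto $F(T)$. Every bounded sequence with $v_n-Tv_n\to0$ satisfies*
$$\limsup_n\langle u-Qu,j_2(v_n-Qu)\rangle\le0.$$

*Proof.* Reich [14] proved that $Q$ exists and that the solutions of $z_t=tu+(1-t)Tz_t$ tend to $Qu$ as $t\downarrow0$. Pair the identity $z_t-v_n=(1-t)(Tz_t-v_n)+t(u-v_n)$ with $j_2(z_t-v_n)$. This gives $\limsup_n\langle u-z_t,j_2(v_n-z_t)\rangle\le0$. Now let $t\downarrow0$, using the uniform continuity of $j_2$ on bounded sets. □

**Lemma 2.4.** ([18]) *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Main results

### 3.1. A divergent system

Fix $1<q<2$ and $r>q$. For $0<\mu\le1/2$, let $E_\mu$ be the space of triples $x=(x_0,x_+,x_-)$ with
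$$\|x\|^q=\sum_i\pi_i|x_i|^q,\qquad\pi_0=1-\mu,\quad\pi_\pm=\mu/2.$$
It is isometric to $\ell_q^3$. Put
$$\mathbf 1=(1,1,1),\quad\chi=(0,1,-1),\quad\bar x=\sum_i\pi_ix_i,\quad\tilde x=\tfrac12(x_+-x_-).$$
For a sign $\varepsilon=\pm1$ and a constant $\omega\in(0,1)$ to be chosen, define
$$G^\mu_\varepsilon x=x-\bar x\mathbf 1+\varepsilon\omega\big((q-1)\mu\tilde x\,\mathbf 1-\bar x\chi\big),\qquad A^\mu_\varepsilon=G^\mu_\varepsilon+\xi I,\qquad\xi=\mu^{r/q}.$$
The plane spanned by $\mathbf 1$ and $\chi$ is invariant. Indeed, with $\nu=(q-1)\omega^2\mu$,
$$G^\mu_\varepsilon(s\mathbf 1+\omega t\chi)=\varepsilon\nu t\,\mathbf 1+\omega(t-\varepsilon s)\chi.\tag{3.1}$$

The term containing $\varepsilon$ acts as a rotation near $\mathbf 1$. A forward step of length $\lambda$ from $\mathbf 1$ gains about $\lambda^2\mu$ in norm from this rotation, and loses about $\lambda\mu^{r/q}$ to the damping $\xi I$. The first lemma shows that this small damping is enough for (1.1).

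**Lemma 3.1.** *There are $\omega,\alpha_0>0$, depending only on $q$ and $r$, with $4\omega^{2-q}\le1$ and the following property. For all $\mu$ and $\varepsilon$, the operator $G^\mu_\varepsilon$ is accretive, and $A^\mu_\varepsilon$ is injective and $\alpha_0$-isa of order $r$.*

*Proof.* Put $g(h)=|1+h|^{q-1}\operatorname{sgn}(1+h)-1$ and $\psi(h)=\min\{h^2,|h|^q\}$. There are $c_1,c_2>0$, depending only on $q$, such that
$$c_1\psi(h)\le hg(h)\le c_2\psi(h),\qquad|g(h)-(q-1)h|\le c_2\psi(h).\tag{3.2}$$
To see this, note that $hg(h)/\psi(h)$ is positive and continuous for $h\ne0$, with limit $q-1$ at $0$ and limit $1$ at $\pm\infty$. The quotient in the second inequality is bounded near $0$ and tends to $0$ at $\pm\infty$.

Write $G=G^\mu_\varepsilon$ and $A=A^\mu_\varepsilon$. By homogeneity and continuity, it suffices to prove the required inequalities for $x=(1,1+h_+,1+h_-)$. Put $h=\max|h_\pm|$ and $y=(1,1+g(h_+),1+g(h_-))$, so that $\langle v,j_q(x)\rangle=\sum_i\pi_iv_iy_i$. Then
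$$\langle Gx,j_q(x)\rangle=\sum_{\{i,k\}}\pi_i\pi_k(x_i-x_k)(y_i-y_k)+\varepsilon\omega\mu\big((q-1)\tilde x\bar y-\bar x\tilde y\big).$$
All terms of the sum over pairs are nonnegative, so (3.2) shows that this sum is at least $c_1\mu\psi(h)/4$. Moreover,
$$(q-1)\tilde x\bar y-\bar x\tilde y=\big((q-1)\tilde x-\tilde y\big)+(q-1)\tilde x(\bar y-1)-(\bar x-1)\tilde y.$$
By (3.2), we have $|g(h_\pm)|\le c_2\min\{h,h^{q-1}\}$, and each of these three terms has modulus at most $c_2\psi(h)$. Choose $\omega\le c_1/(24c_2)$ with $4\omega^{2-q}\le1$. Then
$$\langle Gx,j_q(x)\rangle\ge\tfrac{c_1}8\mu\psi(h),\qquad\langle Ax,j_q(x)\rangle\ge\tfrac{c_1}8\mu\psi(h)+\xi\|x\|^q.\tag{3.3}$$
Hence $G$ is accretive and $A=G+\xi I$ is injective.

Since $|\bar x|\le\|x\|$ and $\mu|\tilde x|\le\|x\|$, we have $\|Ax\|\le5\|x\|$. Since $\|x-\bar x\mathbf 1\|\le2\|x-\mathbf 1\|\le2\mu^{1/q}h$ and $\|\chi\|=\mu^{1/q}$, we also have $\|Ax\|\le5\mu^{1/q}(1+h)$. Finally, $\|x\|\ge1/2$. Therefore
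$$\|Ax\|^r\|x\|^{q-r}\le\begin{cases}20^r\xi\|x\|^q,&h\le1,\\5^{r-q}10^q\mu\psi(h),&h\ge1.\end{cases}$$
Together with (3.3), this gives (1.1) with a constant independent of $\mu$. □

Fix this $\omega$, note that $\omega\le1/4$, and put $\delta=\min\{10^{-5},\omega/4\}$. If $\mu\le\delta$, then $\xi,\nu\le\delta$. The next lemma identifies the farther of the two candidates.

**Lemma 3.2.** *Let $\mu\le\delta$, $0\le\zeta\le\delta$ and $x=\mathbf 1+\omega w\chi$, where $0<\varepsilon w\le2$. Then*
$$\|(A^\mu_\varepsilon+\zeta I)x\|<\|(A^\mu_{-\varepsilon}+\zeta I)x\|.$$

*Proof.* The function $\Phi(s,t)=\|s\mathbf 1+t\chi\|^q$ is even and convex in $t$. Put $v=\varepsilon w$, $z=\xi+\zeta$, and
$$t_1=\omega|(1+z)v-1|,\qquad t_2=\omega((1+z)v+1).$$
By (3.1), we must show that $\Phi(z+\nu v,t_1)<\Phi(z-\nu v,t_2)$.

We have $|z\pm\nu v|\le4\delta\le\omega$ and $t_2-\omega v=\omega(1+zv)\ge\max\{t_1,\omega\}$. For $|s|\le\omega\le t$,
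$$\partial_t\Phi(s,t)=\tfrac{q\mu}2\big((t+s)^{q-1}+(t-s)^{q-1}\big)\ge\tfrac{q\mu}2\omega^{q-1}.$$
Hence $\Phi(z-\nu v,t_2)-\Phi(z-\nu v,t_1)\ge q\mu\omega^qv/2$.

Also $t_1\le2\omega$, so $|\partial_s\Phi(s,t_1)|\le q$ for $|s|\le\omega$. It follows that
$$\Phi(z-\nu v,t_2)-\Phi(z+\nu v,t_1)\ge\tfrac q2\mu\omega^qv-2q\nu v=\tfrac q2\mu\omega^qv\big(1-4(q-1)\omega^{2-q}\big)>0.\qquad\square$$

Put $\mu_l=2^{-l}\delta$ for $l\ge1$, and let $\xi_l,\nu_l$ be the corresponding constants. The algorithm will choose one sign for all the spaces $E_{\mu_l}$ at once. We show that it is enough for this sign to be favourable in one of them.

**Lemma 3.3.** *Let $\tau_n\in(0,1]$ and $\varepsilon_n=\pm1$. Define $v_{l,1}=\mathbf 1$ and $v_{l,n+1}=(I-\tau_nA^{\mu_l}_{\varepsilon_n})v_{l,n}$. Then*
$$v_{l,n}=s_{l,n}(\mathbf 1+\omega w_{l,n}\chi),\qquad s_{l,n}>0,\quad|w_{l,n}|\le2.$$
*Suppose that for each $n\ge n_0$ there is an index $l$ with $\varepsilon_nw_{l,n}\le0$. Then, for all $l$ and $m$,*
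$$\log s_{l,m+1}\ge\frac{\nu_l}{300}\sum_{n=1}^m\tau_n^2-2\xi_l\sum_{n=1}^m\tau_n-n_0.\tag{3.4}$$

*Proof.* We first consider one step, omitting indices and marking new values by a prime. By (3.1),
$$s'=Ds,\qquad Dw'=(1-\tau-\tau\xi)w+\tau\varepsilon,\qquad D=1-\tau\xi-\tau\nu\varepsilon w.$$
If $|w|\le2$, then $|D-1|\le3\delta\tau$ and $|Dw'|\le2-\tau+2\delta\tau\le2D$. This proves the first assertion by induction.

We also have $|w'|\le2(|w|+\tau)$. Thus, with $e=(1-D)w'-\tau\xi w$,
$$w'=(1-\tau)w+\tau\varepsilon+e,\qquad|e|\le7\delta\tau(|w|+\tau).\tag{3.5}$$
In particular, $|w'-w|\le4\tau$ and $\tau/2\le|w'-w|+2\tau|w|$. Squaring the second inequality gives $(w'-w)^2\ge\tau^2/8-8\tau|w|$. Hence
$$w'^2-w^2=(w'-w)^2+2w(w'-w)\ge\tau^2/8-16\tau|w|.\tag{3.6}$$

In what follows, sums run over $1\le n\le m$. Put
$$W_n=\sup_l|w_{l,n}|,\quad\Delta_n=\sup_{l,l'}|w_{l,n}-w_{l',n}|,\quad U=\sum\tau_nW_n,\quad V=\sum\tau_n^2.$$
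Summing (3.6) for any one $l$ gives $V\le32+128U$. By (3.5),
$$\Delta_{n+1}\le(1-\tau_n)\Delta_n+14\delta\tau_n(W_n+\tau_n).$$
Since $\Delta_1=0$, we obtain
$$3\sum\tau_n\Delta_n\le42\delta(U+V)\le U/2+1.$$

For $n\ge n_0$, the hypothesis implies $\varepsilon_nw_{l,n}\le\Delta_n$ for every $l$. Therefore
$$-\varepsilon_nw_{l,n}\ge|w_{l,n}|-2\Delta_n\ge W_n-3\Delta_n.$$
For $n<n_0$, the left side is at least $W_n-4$. Consequently, for every $l$,
$$-\sum\tau_n\varepsilon_nw_{l,n}\ge U/2-1-4n_0\ge V/256-2-4n_0.\tag{3.7}$$

Finally, $(D-1)^2\le\tau\xi+8\delta\nu\tau^2$, so
$$\log D\ge(D-1)-(D-1)^2\ge-\tau\nu\varepsilon w-2\tau\xi-8\delta\nu\tau^2.$$
Summing and using (3.7) gives (3.4). □

**Theorem 3.4.** *Let $1<q<2$, $r>q$ and $\alpha,f>0$. There exist injective bounded linear operators $A_1,A_2$ on $\ell_q$, both $\alpha$-isa of order $r$, and a point $x_1\in\ell_q$ with the following property. Run (1.2) with*
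$$C=X,\quad N=2,\quad M=1,\quad B_1=B_2=0,\quad S_1=I,\quad u_n=0,\tag{3.8}$$
*so that $\Omega=\{0\}$. Take any control sequences satisfying (1.3) and*
$$\frac{\lambda_n}{1-\sigma_n}\le f,\qquad\lambda_n\asymp n^{-a}\ \text{ for some }0\le a<1/\rho,\qquad\sigma_n=o(\lambda_n^\rho).$$
*Then there is $c>0$ such that $\|x_n\|\ge\exp(cn^{1-\rho a})$ for all large $n$.*

*Proof.* Identify $\ell_q$ with the $\ell_q$-sum of the spaces $E_{\mu_l}$. Put $A_\varepsilon=\bigoplus_lA^{\mu_l}_\varepsilon$ and $x_1=(l^{-1}\mathbf 1)_{l\ge1}$. Both operators are bounded and injective.

For $x=(x^l)$, let $\phi_l=\langle A^{\mu_l}_\varepsilon x^l,j_q(x^l)\rangle$. Lemma 3.1 and Hölder's inequality give
$$\|A_\varepsilon x\|^q\le\sum_l\Big(\frac{\phi_l}{\alpha_0}\Big)^{q/r}\|x^l\|^{q(1-q/r)}\le\Big(\frac{\langle A_\varepsilon x,j_q(x)\rangle}{\alpha_0}\Big)^{q/r}\|x\|^{q(1-q/r)}.$$
So $A_\varepsilon$ is $\alpha_0$-isa of order $r$. The two operators of the theorem are $tA_+$ and $tA_-$, where $t>0$ satisfies $tf\le1$ and $\alpha_0t^{1-r}\ge\alpha$. Absorbing $t$ into $\lambda_n$, we may work with $A_\pm$ and $f=1$.

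Let $\varepsilon_n$ be the selected sign and put $\theta_n=(1-\beta_n)\gamma_{1,n}$. Then
$$x_{n+1}=(1-\theta_n\sigma_n)(I-\tau_nA_{\varepsilon_n})x_n,\qquad\tau_n=\frac{\theta_n\lambda_n}{1-\theta_n\sigma_n}\le1,$$
and $\tau_n\asymp n^{-a}$. In the notation of Lemma 3.3, the $l$-th component of $x_n$ is $l^{-1}v_{l,n}\prod_{k<n}(1-\theta_k\sigma_k)$.

The sign $\varepsilon_n$ maximizes $\|(A_\varepsilon+\zeta_nI)x_n\|$, where $\zeta_n=\sigma_n/\lambda_n\to0$. Choose $n_0$ such that $\zeta_n\le\delta$ for $n\ge n_0$. For such $n$, we cannot have $\varepsilon_nw_{l,n}>0$ for all $l$: by Lemma 3.2, the opposite sign would then give a larger norm in every component. Hence (3.4) applies.

Since $\|v_{l,n}\|\ge s_{l,n}$ and $\log(1-\theta_n\sigma_n)\ge-\sigma_n/\eta$, there are $c_3,c_4>0$ such that, for all $l$ and $m$,
$$\log\|x_{m+1}\|\ge c_3\mu_lm^{1-2a}-c_4\mu_l^{r/q}m^{1-a}-\frac1\eta\sum_{n=1}^m\sigma_n-\log l-n_0.$$
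Take the least $l$ with $\mu_l^{(r-q)/q}\le c_3m^{-a}/(2c_4)$. Then $\mu_l\asymp m^{-aq/(r-q)}$ and $l=O(\log(m+1))$. The first two terms together are at least a positive multiple of $m^{1-\rho a}$. The remaining terms are $o(m^{1-\rho a})$. □

The switching is essential in this example. On $E_{\mu_l}$, the averaged step $I-\frac\lambda2(A_++A_-)$ sends $x$ to $(1-\lambda-\lambda\xi_l)x+\lambda\bar x\mathbf 1$. For $\lambda\le1/2$ its norm there is at most $1-\lambda\xi_l$, so its powers tend strongly to zero on $\ell_q$.

### 3.2. The matching convergence theorem

**Theorem 3.5.** *Let $X$ be $q$-uniformly smooth, where $1<q\le2$, and let $r>q$ and $\alpha>0$. There is $K>0$ such that every $\alpha$-isa operator $A:X\to X$ of order $r$ satisfies*
$$\operatorname{Lip}(I-\lambda A)\le1+K\lambda^\rho\qquad(\lambda>0).$$
*On $\ell_q$, $1<q<2$, some linear operator of this kind satisfies $\|I-\lambda A\|\ge1+c\lambda^\rho$ for some $c>0$ and all small $\lambda>0$.*

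*Proof.* For the upper bound we may assume by scaling that $\alpha=1$, so that $A$ is nonexpansive. We may also assume $\lambda\le1/2$, since otherwise $1+\lambda\le1+2^{\rho-1}\lambda^\rho$.

First let $A$ be linear, and put $\phi(v)=\langle Av,j_q(v)\rangle\ge0$. Let $z=x-\lambda Ax$, normalized so that $\|z\|=1$. Put $h=Ax$ and $t=\|Az\|$. From $h=Az+\lambda Ah$ we get $\|h\|\le2t$ and
$$1=\langle x,j_q(z)\rangle-\lambda\phi(z)-\lambda^2\langle Ah,j_q(z)\rangle.\tag{3.9}$$
To bound the last term, we use accretivity at $z+h$. By Lemma 2.1(a),
$$\begin{aligned}0\le\phi(z+h)&=\phi(z)+\langle Ah,j_q(z)\rangle+\langle Az+Ah,j_q(z+h)-j_q(z)\rangle\\&\le\phi(z)+\langle Ah,j_q(z)\rangle+6Ht^q.\end{aligned}$$
Substituting in (3.9) and using $\phi(z)\ge t^r$, we obtain
$$1\le\|x\|-\tfrac\lambda2t^r+6H\lambda^2t^q.$$
The last two terms have a nonpositive sum unless $t^{r-q}\le12H\lambda$. Their sum is therefore at most $K_0\lambda^\rho$, where $K_0=6H(12H)^{q/(r-q)}$. By homogeneity,
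$$\|z\|\le\|x\|+K_0\lambda^\rho\|z\|\le(1+2K_0\lambda^\rho)\|x\|.$$

Now let $A$ be nonlinear. Any two points lie in a separable closed subspace $Y$ with $A(Y)\subset Y$, obtained by repeatedly adjoining images under $A$ and taking closed spans. The space $Y$ is reflexive, and Lemma 2.1(a) holds in it with the same $H$. Passing to the limit in (1.1) shows that every Gâteaux derivative of $A|_Y$ is a linear 1-isa operator of order $r$ on $Y$. The linear case and Lemma 2.2 give the upper bound.

For the lower bound it suffices, by scaling, to consider the operator $A_+$ from the proof of Theorem 3.4. Let $\lambda\le1$. We have $(I-\lambda A^\mu_+)\mathbf 1=(1-\lambda\xi)\mathbf 1+\lambda\omega\chi$. The binomial coefficients $\binom q{2k}$ are nonnegative, so
$$\|(I-\lambda A^\mu_+)\mathbf 1\|^q\ge1-q\lambda\mu^{r/q}+\tfrac q2(q-1)\omega^2\mu\lambda^2.$$
Take for $\mu$ the largest $\mu_l$ with $\mu_l^{(r-q)/q}\le(q-1)\omega^2\lambda/4$. The right side then exceeds 1 by at least a fixed positive multiple of $\lambda^\rho$. □

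Because $\rho>2$, the anchor can dominate the expansion of the forward step and still be small compared with $\lambda_n^2$. The subsequence argument below is of the type used in [15].

**Theorem 3.6.** *Let $X$ be 2-uniformly convex and $q$-uniformly smooth, where $1<q\le2$. Let $A_1,\dots,A_N:X\to X$ be $\alpha$-isa of order $r>q$, and let $C$, $B_k$, $S_i$ and $u_n\to u$ be as in Section 1, with $\Omega\neq\emptyset$. Assume (1.3) and*
$$\sum\sigma_n=\infty,\qquad\lambda_n^\rho/\sigma_n\to0,\qquad\sigma_n/\lambda_n^2\to0.$$
*Then the sequence (1.2) converges strongly to $Q_\Omega u$, where $Q_\Omega$ is the sunny nonexpansive retraction of $X$ onto $\Omega$.*

*Proof.* The hypotheses imply $\lambda_n\to0$ and $\sigma_n\to0$. Fix $t>0$ with $t\operatorname{Lip}(A_k)<1$ for all $k$. The contraction principle, applied to $y\mapsto J_t^{B_k}(x-tA_ky)$, shows that $R_k=(I+t(A_k+B_k))^{-1}$ is defined on all of $X$. It takes values in $C$ and is nonexpansive. Put
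$$T=\frac1{N+M}\Big(\sum_kR_k+\sum_iS_iR_1\Big).$$
In a strictly convex space, an average of nonexpansive mappings with a common fixed point fixes exactly their common fixed points [5]. Thus $F(T)=\Omega$, and $p=Q_\Omega u$ exists by Lemma 2.3.

Write $y_n=y_{k_n,n}$, $z_n=z_{i_n,n}$ and $\theta_n=(1-\beta_n)\gamma_{i_n,n}$. Put
$$d_n=x_n-p,\qquad g_n=A_{k_n}x_n-A_{k_n}p,$$
$$h_n=(1-\sigma_n)d_n-\lambda_ng_n+\sigma_n(u_n-p),\qquad e_n=h_n-(y_n-p).$$
Accretivity of $B_{k_n}$ gives $\langle e_n,j_2(y_n-p)\rangle\ge0$. By Lemma 2.1(b),
$$\|y_n-p\|^2\le\|h_n\|^2-c\|e_n\|^2.\tag{3.10}$$

Let $\lambda_n'=\lambda_n/(1-\sigma_n)$. For large $n$, Theorem 3.5 gives
$$\|h_n\|\le(1-\sigma_n)\big(1+K(\lambda_n')^\rho\big)\|d_n\|+\sigma_n\|u_n-p\|\le(1-\tfrac{\sigma_n}2)\|d_n\|+\sigma_n\|u_n-p\|.$$
Hence $\|d_{n+1}\|\le(1-\theta_n\sigma_n/2)\|d_n\|+\theta_n\sigma_n\|u_n-p\|$. So $\{x_n\}$ and $\{h_n\}$ are bounded.

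The vector $d_n-\lambda_n'g_n$ is the midpoint of $d_n$ and $d_n-2\lambda_n'g_n$. By Lemma 2.1(b) and Theorem 3.5,
$$\|d_n-\lambda_n'g_n\|^2\le\big(1+K(2\lambda_n')^\rho\big)^2\|d_n\|^2-c(\lambda_n')^2\|g_n\|^2.$$
Multiply by $(1-\sigma_n)^2$ and use the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,j_2(v+w)\rangle$. For large $n$, this yields
$$\|h_n\|^2\le(1-\sigma_n)\|d_n\|^2-c\lambda_n^2\|g_n\|^2+2\sigma_n\langle u_n-p,j_2(h_n)\rangle.$$
Combining this with (3.10), and applying Lemma 2.1(b) to the last two lines of (1.2), we get
$$\|d_{n+1}\|^2\le(1-\theta_n\sigma_n)\|d_n\|^2+\theta_n\sigma_nb_n,$$
where
$$b_n=2\langle u_n-p,j_2(h_n)\rangle-\frac{c\eta}{\sigma_n}\big(\lambda_n^2\|g_n\|^2+\|e_n\|^2+\|z_n-x_n\|^2\big).$$
By Lemma 2.4, it remains to prove that $\limsup b_n\le0$.

Suppose that $b_n\ge b_*>0$ along a subsequence, and take all limits along it. Then $\lambda_n\|g_n\|$, $\|e_n\|$ and $\|z_n-x_n\|$ are $O(\sqrt{\sigma_n})=o(\lambda_n)$. Since
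$$y_n-x_n=\sigma_n(u_n-x_n)-\lambda_ng_n-e_n,$$
the choice of $k_n$ gives $\|y_{k,n}-x_n\|=o(\lambda_n)$ for every $k$. The vectors
$$\frac{x_n-y_{k,n}+\sigma_n(u_n-x_n)}{\lambda_n}+A_ky_{k,n}-A_kx_n\in(A_k+B_k)y_{k,n}$$
therefore tend to zero. It follows that $y_{k,n}-R_ky_{k,n}\to0$, and so $x_n-R_kx_n\to0$. The choice of $i_n$ gives, for every $i$,
$$\eta\|S_ix_n-x_n\|\le\|z_n-x_n\|+\|y_n-x_n\|\to0.$$
Thus $x_n-Tx_n\to0$. Also $h_n-d_n\to0$ and $u_n\to u$. Lemma 2.3 now gives $\limsup\langle u_n-p,j_2(h_n)\rangle\le0$, which contradicts $b_n\ge b_*$. □

### 3.3. Two further obstructions

The condition $\sigma_n=o(\lambda_n^2)$ in Theorem 3.6 cannot be weakened to $\sigma_n=O(\lambda_n^2)$.

**Theorem 3.7.** *Let $1<q<2$. There is a linear problem in $\ell_q$ with $N=M=1$, $A_1=0$ and $\Omega=\{0\}$, together with a point $u$, having the following property. If $x_1=u_n=u$, (1.3) holds, $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\lambda_n^2=O(\sigma_n)$, then the sequence (1.2) does not converge to $0$.*

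*Proof.* Write $\ell_q=E_{1/2}\oplus_q\ell_q$ and take $C=\ell_q$. On the first summand put $B_1=G_+^{1/2}$ and $S_1x=\bar x\mathbf 1$. Let both operators vanish on the second summand. Then $B_1$ is $m$-accretive and $S_1$ is nonexpansive. Since $F(S_1)=\mathbb R\mathbf 1$ and $B_1\mathbf 1\ne0$, we have $\Omega=\{0\}$.

Take $u=\mathbf 1$. By (3.1), we can write $x_n=s_n\mathbf 1+\omega t_n\chi$ and $y_{1,n}=s_n'\mathbf 1+\omega t_n'\chi$. With $\theta_n=(1-\beta_n)\gamma_{1,n}$,
$$(1+\lambda_n)t_n'=(1-\sigma_n)t_n+\lambda_ns_n',\qquad t_{n+1}=\beta_nt_n+\theta_nt_n',$$
$$s_{n+1}=s_n+\theta_n\big(\sigma_n(1-s_n)-\nu\lambda_nt_n'\big).\tag{3.11}$$

Suppose that $x_n\to0$. Then $y_{1,n}\to0$, so $s_n'\to0$. We have $|t_n'|\le|t_n|+\lambda_n|s_n'|$ and $\beta_n+\theta_n\le1-\eta^2$. By convexity of the square,
$$t_{n+1}^2\le(1-\eta^2)t_n^2+\eta^{-2}\lambda_n^2(s_n')^2=(1-\eta^2)t_n^2+o(\sigma_n).$$
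Put $\Sigma_m=\sum_{n\le m}\sigma_n$. Summing gives $\sum_{n\le m}t_n^2=o(\Sigma_m)$. By the Cauchy–Schwarz inequality, $\sum_{n\le m}\lambda_n|t_n'|=o(\Sigma_m)$. Now (3.11) gives $s_{m+1}\ge(\eta^2-o(1))\Sigma_m\to\infty$, a contradiction. □

We finally return to matching orders. The plane $\ell_p^2$, $p>2$, satisfies the assumptions of [13] with $q=2$. There the upper bound in (1.4) is $2\alpha/(p-1)$.

**Theorem 3.8.** *Let $p>2$, $\alpha>0$ and $\lambda>2\alpha/(p-1)$. There are $\beta,\gamma\in(0,1)$ such that, for every sufficiently small $d>0$, the following holds. For some $x_1\in\ell_p^2$ and two injective linear $\alpha$-isa operators of order 2, algorithm (1.2) with (3.8) and*
$$\lambda_n=\lambda,\qquad\beta_n=\beta,\qquad\gamma_{1,n}=\gamma,\qquad\sigma_n=d^3/n$$
*satisfies $\|x_n\|\to\infty$.*

*Proof.* Use coordinates in which $\|(s,t)\|^p=\frac12(|s+t|^p+|s-t|^p)$, and write $j_2(s,t)=(s^*,t^*)$. Taylor expansion gives
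$$j_2(1,t)=\big(1+O(t^2),\,(p-1)t+O(t^3)\big).$$
Also $tt^*>0$ for $t\ne0$, by symmetry and strict convexity. By compactness, there are $c_5,c_6>0$ such that $tt^*\ge c_5t^2$ and $|(p-1)ts^*-st^*|\le c_6t^2$ on the unit sphere. For a fixed large $R$, the operators
$$G_\varepsilon(s,t)=\big(\varepsilon(p-1)t,\ Rt-\varepsilon s\big)$$
therefore satisfy $\langle G_\varepsilon x,j_2(x)\rangle\ge t^2$.

Choose $\beta,\gamma$ and $\alpha'>\alpha$ so that $\theta=(1-\beta)\gamma$ satisfies $(p-1)\theta\lambda>2\alpha'$. Put $A_\varepsilon=dG_\varepsilon+\alpha'd^2I$. On the unit sphere, $\|A_\varepsilon x\|\le d(1+O(|t|+d))$. Hence, for small $d$,
$$\alpha\|A_\varepsilon x\|^2\le\alpha d^2+dt^2+O(d^3)\le\alpha'd^2+dt^2\le\langle A_\varepsilon x,j_2(x)\rangle.$$
So $A_\pm$ are injective and $\alpha$-isa of order 2.

Start at $x_1=(1,0)$. The iteration is
$$x_{n+1}=D_n(I-h_nG_{\varepsilon_n})x_n,\qquad D_n=1-\theta\sigma_n-\theta\lambda\alpha'd^2,\qquad h_n=\theta\lambda d/D_n\le2\lambda d.$$
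We claim that $x_n=s_n(1,w_n)$ with $s_n>0$ and $|w_n|\le2\lambda d$. If this holds at time $n$, the sign $\varepsilon_n$ maximizes $\Psi(z_n,\varepsilon w_n)$, where
$$\Psi(z,v)=\|(z+(p-1)v,\ 1-(R+z)v)\|,\qquad z_n=\alpha'd+\frac{\sigma_n}{\lambda d}=O(d).$$
The function $\Psi$ is continuously differentiable near the origin, and $\partial_v\Psi(0,0)=-R<0$. Thus $\varepsilon_nw_n\le0$ when $d$ is small. Consequently $s_{n+1}>0$ and
$$|w_{n+1}|=\frac{|(1-Rh_n)w_n+\varepsilon_nh_n|}{1+(p-1)h_n|w_n|}\le\max\{|w_n|,h_n\},$$
which proves the claim.

For the quadratic form $P(s,t)=s^2+(p-1)t^2$, we have
$$P(x-hG_\varepsilon x)=P(x)-2h(p-1)Rt^2+h^2P(G_\varepsilon x).$$
Since $w_n=O(d)$, it follows that, uniformly in $n$,
$$\frac{P(x_{n+1})}{P(x_n)}=D_n^2\big(1+(p-1)h_n^2+O(d^3)\big)=1+\theta\lambda d^2\big((p-1)\theta\lambda-2\alpha'\big)+O(d^3).$$
For small $d$, this is bounded below by a constant greater than 1. □

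## 4. Consequences of the main theorems

The case $a=0$ of Theorem 3.4 answers the question in the introduction.

**Corollary 4.1.** *Let $X=\ell_q$, $1<q<2$, and let $r>q$. Theorem 3.4 of [13] becomes false if order $q$ is replaced by order $r$, whatever positive constant replaces the upper step bound in (1.4).*

For parameters of power type, the positive and negative results meet.

**Corollary 4.2.** *Let $1<q<2$, $r>q$ and $\alpha>0$. Suppose that $\lambda_n\asymp n^{-a}$ and $\sigma_n\asymp n^{-b}$, where $a\ge0$, $0<b\le1$ and $b\ne\rho a$. The following are equivalent.*

*(i) For every problem in $\ell_q$ with $\Omega\ne\emptyset$ and everywhere defined $\alpha$-isa operators $A_k$ of order $r$, every sequence generated by (1.2) under (1.3) converges strongly to a point of $\Omega$.*

*(ii) $2a<b<\rho a$.*

*Proof.* Theorem 3.6 shows that (ii) implies (i). If $b\le2a$, then (i) fails by Theorem 3.7. If $b>\rho a$, then $a<1/\rho$, $\sigma_n=o(\lambda_n^\rho)$, and $\lambda_n/(1-\sigma_n)$ is bounded. So (i) fails by Theorem 3.4. □

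For the classical order $r=2$ and the weights $\sigma_n\asymp1/n$ used in the experiments of [13], condition (ii) reads
$$\frac{2-q}{4-q}<a<\frac12.$$

## 5. Application to strict pseudo-contractions

A mapping $T:X\to X$ is a *strict pseudo-contraction* if $I-T$ is inverse strongly accretive of order 2. In a 2-uniformly smooth space, $(1-\lambda)I+\lambda T$ is then nonexpansive for small $\lambda>0$ [2, 19]. This reduction fails in $\ell_q$ for $q<2$, but the parallel algorithm can still be used.

**Theorem 5.1.** *Let $1<q<2$.*

*(a) There is a bounded linear strict pseudo-contraction $T$ on $\ell_q$ such that $(1-\lambda)I+\lambda T$ is not nonexpansive for any $\lambda>0$.*

*(b) Let $T_1,\dots,T_N$ be strict pseudo-contractions on $X=\ell_q$ or $X=L_q$ with a common fixed point. In (1.2), take $C=X$, $A_k=I-T_k$, $B_k=0$ and $S_i=I$. Assume (1.3), $\sigma_n\asymp1/n$ and $\lambda_n\asymp n^{-a}$, where $(2-q)/(4-q)<a<1/2$. Then $\{x_n\}$ converges strongly to a common fixed point.*

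*Proof.* For (a), take $T=I-A$, where $A$ is the operator in the second part of Theorem 3.5 with $r=2$. If $I-\lambda A$ were nonexpansive for one $\lambda>0$, it would be nonexpansive for all smaller $\lambda$ by convexity. This contradicts that theorem. Part (b) is Theorem 3.6 with $r=2$. □

## 6. Conclusion

In $\ell_q$, $1<q<2$, the order of accretivity assumed in [13] is the largest for which (1.2) always converges with small nonvanishing steps. Everywhere defined operators of larger order can be handled with vanishing steps. For parameters of power type, Corollary 4.2 gives the exact range, apart from the borderline $b=\rho a$.

Two questions are not addressed here. Theorem 3.4 uses two forward operators, so it does not decide the case of a single inclusion with constant step. We also do not determine the best constant in (1.4) when $r=q<2$.
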